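\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Obs}{\mathbb{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}

\title{How Much Entropy Can Observations Hide?\\ Sharp Spectral Bounds for Pure Exploration in POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that cannot see the state of its environment may explore by maximizing the entropy of its observations. Zamboni, Cirino, Restelli and Mutti (2024) proposed to control the error of this proxy through singular values. We study the best possible bound of that kind. If the singular values of the observation matrix lie in $[\alpha,\sigma]$, with $\alpha<1<\sigma$, we prove that the state entropy exceeds the observation entropy by at most
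\[
2(1-\alpha)\log\frac{\sigma-\alpha}{1-\alpha},
\]
for every policy and every number of states. This bound is optimal if and only if $\sigma\ge3\alpha$. Otherwise it is within a factor of two, and within $1/3$ of a nat, of the optimum. The previously stated bound $\log\sigma$ is false, and ours strictly improves its natural repair $2\log\sigma$ whenever $\alpha>0$. We complement the result with an optimal bound in the opposite direction, and with additive and multiplicative guarantees for the policies that maximize the proxy.
\end{abstract}

\section{Introduction}

State entropy maximization \citep{hazan} is a standard objective for exploration without rewards, and it is supported by scalable algorithms \citep{mutti,liuabbeel}. In a Partially Observable Markov Decision Process \citep[POMDP,][]{astrom}, those algorithms can be run on the observations. \citet{zamboniA} call this approach \emph{Maximum Observation Entropy} (MOE), as opposed to \emph{Maximum State Entropy} (MSE). Their main theorem states that, for an observation matrix $\Obs$ with entrywise inverse $\Obs^{\circ-1}$ and any policy $\pi$,
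\begin{equation}\label{eq:old}
-\log\smax(\Obs^{\circ-1})\le H(S|\pi)-H(X|\pi)\le\log\smax(\Obs).
\end{equation}
Such a statement is attractive because it certifies a sensor independently of the dynamics and the policy. However, as we explain in Section~\ref{sec:problem}, the right inequality is false in general, and the left one never improves on the trivial bound. A classical interpolation argument repairs the right side to $2\log\smax(\Obs)$. Even then, a sensor that reports one of a million states exactly, and goes blank only $1\%$ of the time, gets a bound of $4.61$ nats while its true gap is at most about $0.08$. This leads to the question:
\begin{center}
\emph{What is the best guarantee that the extreme singular values of a sensor can give?}
\end{center}

The missing ingredient is the \emph{smallest} singular value. We show that every observation matrix is a mixture in which one-to-one relabelings of the states have total weight at least $\smin(\Obs)$. This part of the sensor cannot lose entropy, and the loss in the remaining part is limited by $\smax(\Obs)$. The resulting bound is exact as soon as the allowed condition number reaches three.

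\paragraph{Contributions.}
\begin{itemize}
\item In Section~\ref{sec:problem}, we give a counterexample to \eqref{eq:old} and identify the valid bounds that a new result has to beat.
\item In Section~\ref{sec:main}, we prove two-sided spectral bounds on the gap (Theorem~\ref{thm:main}). The upper bound is our main result. We prove its optimality and the threshold at condition number three (Theorem~\ref{thm:opt}). We also show that observations retain a fraction $\smin(\Obs)$ of the state entropy (Theorem~\ref{thm:mult}).
\item In Section~\ref{sec:policies}, we derive guarantees for MOE policies, with and without a regularizer.
\item In Section~\ref{sec:numbers}, we compare the bounds on a sensor whose gap is known in closed form.
\end{itemize}

\section{Preliminaries}

\paragraph{Notation.}
Logarithms are natural, and vectors are rows unless stated otherwise. We write $\|\cdot\|$ for the Euclidean norm, $t_+=\max\{t,0\}$, and $\eta(t)=-t\log t$. The entropy of a distribution $r$ is $H(r)=\sum_i\eta(r_i)$, and $h(t)=\eta(t)+\eta(1-t)$. For a real matrix $A$, we let $\smin(A)$ and $\smax(A)$ be the minimum and maximum of $\|vA\|$ over unit vectors $v$. Allowing complex $v$ changes neither value. We use the Schur test: if $A\ge0$ has row sums at most $R$ and column sums at most $C$, then $\smax(A)^2\le RC$.

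\paragraph{Model.}
A POMDP has a set $\cS$ of $n$ states, a set $\cX$ of $m$ observations, finitely many actions, a transition kernel, an initial distribution and a horizon $T$. State $s$ emits $x$ with probability $\Obs_{sx}$, so $\Obs\in\mathbb{R}^{n\times m}$ is row-stochastic. A policy $\pi$, possibly history-dependent, induces the distributions
\[
p_s=\frac1T\sum_{t=1}^T\Pr(s_t=s),\qquad q=p\,\Obs .
\]
We let $(S,X)$ have joint law $p_s\Obs_{sx}$. Following \citet{zamboniA}, we write $H(S|\pi)=H(p)$, $H(X|\pi)=H(q)$ and $H(X|S,\pi)=\sum_sp_sH(\Obs_{s\cdot})$. Every pair $(\Obs,p)$ arises from some POMDP: draw the state afresh from $p$ at each step.

We say that $\Obs$ is \emph{$(\alpha,\sigma)$-conditioned} if $\smin(\Obs)\ge\alpha$ and $\smax(\Obs)\le\sigma$. Rows have norm at most one, so the relevant parameters are $\sigma>0$ and $0\le\alpha\le\min\{1,\sigma\}$. The value $\alpha=0$ is allowed, so no matrix is excluded. Since $\smax(\Obs)\ge\sqrt{n/m}$, the case $\sigma<1$ requires more observations than states.

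\section{Problem Formulation}\label{sec:problem}

MSE and MOE maximize $H(S|\pi)$ and $H(X|\pi)$, respectively, over a policy class $\Pi$. The best dimension-free upper bound on their difference is
\[
G(\alpha,\sigma):=\sup\big\{H(S|\pi)-H(X|\pi)\big\},
\]
where the supremum ranges over all policies in all POMDPs with an $(\alpha,\sigma)$-conditioned observation matrix.

The upper bound in \eqref{eq:old} would give $G(\alpha,\sigma)\le\log\sigma$. To see that it fails, let $n\ge2$ equally likely states emit one common observation. The gap is $\log n$, while $\log\smax(\Obs)=\frac12\log n$. The lower bound in \eqref{eq:old} is valid for positive $\Obs$. However, each row of $\Obs^{\circ-1}$ sums to at least $m^2$, so testing on constant vectors gives $\smax(\Obs^{\circ-1})\ge n^{1/2}m^{3/2}$. The bound is therefore implied by $H(X|\pi)\le\log m$.

Two valid upper bounds follow from classical arguments. Writing $C$ for the largest column sum of $\Obs$, they are
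\begin{equation}\label{eq:baseline}
H(S|\pi)-H(X|\pi)\le2\log\smax(\Obs)\le\log C .
\end{equation}
The bound $\log C$ is the commutative case of an inequality of \citet{holevo}. The bound $2\log\smax(\Obs)$ follows by Riesz--Thorin interpolation between $\ell_1$ and $\ell_2$, in the manner of \citet{hirschman} and \citet{maassen}. We regard it as standard, and we recover it in one line below. It is the benchmark that we improve.

\section{A Sharp Characterization of Maximum Observation Entropy}\label{sec:main}

Our bounds involve two functions. The first is
\[
\Phi(\alpha,\sigma):=
\begin{cases}
2(1-\alpha)\log\dfrac{\sigma-\alpha}{1-\alpha}&\text{if }\sigma>1,\\[6pt]
2\log\sigma&\text{if }\sigma\le1,
\end{cases}
\]
with $\Phi(1,\sigma):=0$. For the second, let $m\ge2$ and consider the distribution
\[
r^{m,\alpha}:=\Big(u,\frac{1-u}{m-1},\dots,\frac{1-u}{m-1}\Big),\qquad
u=\frac{1+\sqrt{(m-1)(m\alpha^2-1)_+}}{m},
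\]
whose norm is $\max\{\alpha,m^{-1/2}\}$. We put $\Psi_m(\alpha):=H(r^{m,\alpha})$ and $\Psi_1:=0$. The function $\Psi_m$ is non-increasing, with $\Psi_m(0)=\log m$ and $\Psi_m(1)=0$. For fixed $\alpha\in(0,1)$ we have $u=\alpha+O(1/m)$, and hence
\begin{equation}\label{eq:psi}
\Psi_m(\alpha)=(1-\alpha)\log m+h(\alpha)+o(1)\qquad(m\to\infty).
\end{equation}

\begin{theorem}[Sharp Spectral Bounds]\label{thm:main}
In a POMDP with an $(\alpha,\sigma)$-conditioned observation matrix, every policy $\pi$ satisfies
\[
-\Psi_m(\alpha)\le H(S|\pi)-H(X|\pi)\le\Phi(\alpha,\sigma).
\]
\end{theorem}

The proof rests on the following lemma, which turns the spectral hypothesis into an entrywise one.

\begin{lemma}[Injective Component]\label{lem:flow}
If $\smin(\Obs)\ge\alpha$, there is a matrix $N$ with $0\le N_{sx}\le\Obs_{sx}$ whose row sums equal $\alpha$ and whose column sums are at most $\alpha$.
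\end{lemma}
\begin{proof}
We may assume $\alpha>0$. Build a network with an arc of capacity $\alpha$ from the source to each state, an arc of capacity $\Obs_{sx}$ from $s$ to $x$, and an arc of capacity $\alpha$ from each observation to the sink. A flow of value $\alpha n$ gives the required $N$. The cut that places $I\subseteq\cS$ and $J\subseteq\cX$ on the source side has capacity $\alpha(n-|I|)+\sum_{s\in I,x\notin J}\Obs_{sx}+\alpha|J|$. By the max-flow min-cut theorem \citep{ford}, it suffices to prove
\begin{equation}\label{eq:cut}
\sum_{s\in I,\,x\notin J}\Obs_{sx}\ge\alpha(|I|-|J|).
\end{equation}
Let $V$ be the space of real vectors $v$ supported on $I$ with $(v\Obs)_x=0$ for all $x\in J$. Its dimension $d$ is at least $|I|-|J|$. The singular value decomposition of $v\mapsto v\Obs$ on $V$ gives orthonormal $v_1,\dots,v_d\in V$ and orthonormal $w_1,\dots,w_d$ with $v_i\Obs=\tau_iw_i$ and $\tau_i\ge\alpha$. Each $w_i$ vanishes on $J$, so
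\[
\alpha d\le\sum_{i=1}^dv_i\Obs w_i^\top
=\sum_{s\in I,\,x\notin J}\Obs_{sx}\sum_{i=1}^dv_i(s)w_i(x)
\le\sum_{s\in I,\,x\notin J}\Obs_{sx},
\]
where the last step is Cauchy--Schwarz with $\sum_iv_i(s)^2\le1$ and $\sum_iw_i(x)^2\le1$. This proves \eqref{eq:cut}.
\end{proof}

For $\alpha>0$, the rectangular Birkhoff--von Neumann theorem shows that $N/\alpha$ is a mixture of injections $\cS\to\cX$, which explains the name. Only its row and column sums are needed below.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with the upper bound. The variable $Z:=\sqrt{q_X/p_S}$ is almost surely positive and finite. With square roots taken entrywise,
\begin{equation}\label{eq:Z}
H(S|\pi)-H(X|\pi)=2\,\E\log Z,\qquad \E Z=\sqrt p\;\Obs\,\sqrt q^{\,\top}\le\sigma .
\end{equation}
Jensen's inequality bounds the gap by $2\log\sigma$, which settles the case $\sigma\le1$.

Let $\sigma>1$ and take $N$ from Lemma~\ref{lem:flow}. On an enlarged probability space, define an event $\cE$ by $\Pr(\cE\mid S=s,X=x)=N_{sx}/\Obs_{sx}$. Then
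\begin{equation}\label{eq:event}
\Pr(\cE)=\alpha,\qquad
\E[Z^2\one_\cE]=\sum_{s:\,p_s>0}\sum_xN_{sx}q_x\le\alpha,\qquad
\E[Z\one_\cE]\le\alpha,
\end{equation}
where the three claims follow from the row sums of $N$, its column sums, and Cauchy--Schwarz, in that order. If $\alpha=1$, then $\E Z\le1$ and Jensen's inequality bounds the gap by zero.

If $\alpha<1$, put $c:=(\sigma-\alpha)/(1-\alpha)>1$. Let $Z^\circ$ equal $1$ on $\cE$ and $c$ elsewhere, so that $2\,\E\log Z^\circ=\Phi(\alpha,\sigma)$. We have
\[
\E\frac{Z}{Z^\circ}=\frac{\E Z}{c}+\Big(1-\frac1c\Big)\E[Z\one_\cE]
\le\frac{\E Z}{c}+\Big(1-\frac1c\Big)\alpha=1-\frac{\sigma-\E Z}{c},
\]
where we used \eqref{eq:event} and then $(\sigma-\alpha)/c=1-\alpha$. Let $\psi(t):=t-1-\log t\ge0$. Taking expectations in the identity $\log Z=\log Z^\circ+Z/Z^\circ-1-\psi(Z/Z^\circ)$ gives
\begin{equation}\label{eq:deficit}
\frac12\Big(\Phi(\alpha,\sigma)-\big[H(S|\pi)-H(X|\pi)\big]\Big)
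\ge\frac{\sigma-\E Z}{c}+\E\,\psi(Z/Z^\circ).
\end{equation}
Both terms on the right are nonnegative, so the upper bound follows.

For the lower bound, the chain rule gives $H(X|\pi)-H(S|\pi)\le H(X|S,\pi)$, as in Theorem~4.2 of \citet{zamboniA}. Each row of $\Obs$ has norm at least $\alpha$. By an inequality of \citet{harremoes}, a distribution on $m$ points with norm at least $\alpha$ has entropy at most $\Psi_m(\alpha)$. A proof is included in Appendix~\ref{app:ht}. Thus $H(X|S,\pi)\le\Psi_m(\alpha)$.
\end{proof}

For $0<\alpha<1<\sigma$, strict concavity gives $\log\sigma=\log(\alpha+(1-\alpha)c)>(1-\alpha)\log c$. Hence Theorem~\ref{thm:main} strictly improves \eqref{eq:baseline}, by a factor that is unbounded as $\alpha\to1$. Both sides of the theorem vanish for the identity matrix.

The upper bound also adapts to the number of states. The Schur test gives $\smax(N)\le\alpha$, and the Frobenius norm of $\Obs-N$ is at most $(1-\alpha)\sqrt n$. Therefore $\smax(\Obs)\le\alpha+(1-\alpha)\sqrt n$, and $\Phi(\alpha,\smax(\Obs))\le(1-\alpha)\log n$.

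We next determine how much room for improvement is left.

\begin{theorem}[Optimality]\label{thm:opt}
Write $G=G(\alpha,\sigma)$ and $\Phi=\Phi(\alpha,\sigma)$.
\begin{enumerate}
\item[(a)] If $\sigma\ge3\alpha$, or $\sigma=1$, or $\alpha=1$, then $G=\Phi$.
\item[(b)] If $\alpha<1<\sigma<3\alpha$, then $\max\{\Phi/2,\ \Phi-1/3\}\le G<\Phi$.
\item[(c)] The lower bound $-\Psi_m(\alpha)$ is attained whenever an $(\alpha,\sigma)$-conditioned observation matrix with $m$ columns exists.
\end{enumerate}
\end{theorem}

The extremal sensors are ladders. Each state is either reported faithfully or blurred into the next rung, and the sizes of the rungs form a geometric sequence.

\begin{lemma}[Ladder Construction]\label{lem:ladder}
Let $a\in(0,1)$ and $y>0$ satisfy $a\ge\alpha$, $a+y\le\sigma$ and $4ay\le\sigma^2-\alpha^2$. Then
\[
G(\alpha,\sigma)\ge2(1-a)\log\frac{y}{1-a}.
\]
\end{lemma}
\begin{proof}
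Put $k=y^2/(1-a)^2$ and $\gamma=(\alpha^2-(a-y)^2)_+$. Then
\begin{equation}\label{eq:window}
(a-y)^2+\gamma\ge\alpha^2,\qquad (a+y)^2+\gamma=\max\{(a+y)^2,\ \alpha^2+4ay\}\le\sigma^2 .
\end{equation}
Fix $L\ge1$, let $M$ be large, and set $n_l=\lceil Mk^{-l}\rceil$ for $1\le l\le L+1$. The states form disjoint rungs $\cS_1,\dots,\cS_L$ with $|\cS_l|=n_l$. The observations form disjoint rungs $\cX_1,\dots,\cX_{L+1}$ with $|\cX_l|=n_l$, together with symbols $\star_1,\dots,\star_L$. For $l\le L$, we regard $\cX_l$ as a copy of $\cS_l$. A state in $\cS_l$ emits
\begin{itemize}
\item its own copy with probability $a$;
\item the symbol $\star_l$ with probability $\delta_l=\sqrt{\gamma/n_l}$;
\item a uniform element of $\cX_{l+1}$ with probability $1-a-\delta_l$, which is positive for large $M$.
\end{itemize}

We first check the spectrum. Let $v_l$ and $w_l$ be the indicators of $\cS_l$ and $\cX_l$, scaled to unit norm. Then
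\[
v_l\Obs=aw_l+y_lw_{l+1}+\sqrt\gamma\,\one_{\star_l},\qquad
y_l=(1-a-\delta_l)\sqrt{n_l/n_{l+1}}\longrightarrow y\quad(M\to\infty).
\]
A vector with zero sum on every rung is mapped to $a$ times its copy, which is orthogonal to every $v_l\Obs$. Hence $\Obs\Obs^\top$ acts as $a^2\in[\alpha^2,\sigma^2]$ on such vectors. On the span of the $v_l$ it is tridiagonal, with diagonal entries $a^2+y_l^2+\gamma$ and off-diagonal entries $ay_l$. This block converges to a tridiagonal Toeplitz matrix, whose eigenvalues are
\[
a^2+y^2+\gamma+2ay\cos\frac{j\pi}{L+1},\qquad j=1,\dots,L.
\]
By \eqref{eq:window}, these lie strictly between $\alpha^2$ and $\sigma^2$. So $\Obs$ is $(\alpha,\sigma)$-conditioned for large $M$.

We now compute the gap. Let $p_s=1/(Ln_l)$ on $\cS_l$, so that $H(p)=\log L+\frac1L\sum_{l\le L}\log n_l$. Let $K$ record which rung contains $X$, or which symbol $\star_l$ it equals. Since $\delta_l\to0$, we have $H(K)\le\log(L+1)+o(1)$. The law $q$ is uniform within each rung, so
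\[
H(q)=H(K)+\frac1L\sum_{l=1}^L\big(a\log n_l+(1-a-\delta_l)\log n_{l+1}\big).
\]
Subtracting, and dropping the nonnegative terms $\delta_l\log n_{l+1}$, we get
\[
H(p)-H(q)\ge(1-a)\log k-\log(1+1/L)-o(1).
\]
Let $M\to\infty$ and then $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
(a) If $\sigma=1$ or $\alpha=1$, the identity matrix attains $\Phi=0$. If $0<\alpha<1<\sigma$, apply Lemma~\ref{lem:ladder} with $a=\alpha$ and $y=\sigma-\alpha$. The condition $4ay\le\sigma^2-\alpha^2$ is exactly $\sigma\ge3\alpha$, and the conclusion is $G\ge\Phi$. If $\alpha=0$ and $\sigma>1$, use $G(0,\sigma)\ge G(\alpha',\sigma)$ and let $\alpha'\downarrow0$. The case $\sigma<1$ is in Appendix~\ref{app:small}.

(b) The two lower bounds follow from other choices of $(a,y)$, given in Appendix~\ref{app:approx}. To prove $G<\Phi$, suppose that the gap tends to $\Phi$ along a sequence of $(\alpha,\sigma)$-conditioned instances. We will find a unit vector that $\Obs$ shrinks to length less than $\alpha$. We keep the notation $Z,Z^\circ,c,\psi$, and all limits are along this sequence.

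By \eqref{eq:deficit}, $\E Z\to\sigma$ and $\E\,\psi(Z/Z^\circ)\to0$. By convexity of $\psi$, for each $\epsilon>0$ there is $C_\epsilon$ with $|t-1|\le\epsilon+C_\epsilon\psi(t)$ for all $t>0$. Since $Z^\circ\le c$, it follows that $\E|Z-Z^\circ|\to0$.

Choose a real $\theta$ with $c^{\mathrm{i}\theta}=-1$, and let $f(z)=z^{1+\mathrm{i}\theta}$, which is Lipschitz on $(0,\infty)$. Let $\ell$ be the affine function with $\ell(1)=1$ and $\ell(c)=-c$. Then $f(Z^\circ)=\ell(Z^\circ)$, and so
\begin{equation}\label{eq:affine}
\E|f(Z)-\ell(Z)|\to0 .
\end{equation}
Define $Y=\E[Z\mid X]$ and $W=\E[f(Z)\mid X]$, so that $|W|\le Y$. Let $v$ be the unit vector with $v_s=p_s^{(1-\mathrm{i}\theta)/2}$ when $p_s>0$, and $v_s=0$ otherwise. On $\{X=x\}$ we have $Y=q_x^{-1/2}(\sqrt p\,\Obs)_x$ and $W=q_x^{(-1+\mathrm{i}\theta)/2}(v\Obs)_x$. Both $\sqrt p\,\Obs$ and $v\Obs$ vanish wherever $q$ does. Therefore
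\begin{equation}\label{eq:moments}
\E Y^2=\|\sqrt p\,\Obs\|^2\le\sigma^2,\qquad \E|W|^2=\|v\Obs\|^2\ge\alpha^2 .
\end{equation}
The first inequality gives $\E(Y-\sigma)^2\le2\sigma(\sigma-\E Z)\to0$. By \eqref{eq:affine}, $\E|W-\ell(Y)|\to0$. Hence $\E|W-w|\to0$, where
\[
w:=\ell(\sigma)=\alpha\,\ell(1)+(1-\alpha)\,\ell(c)=2\alpha-\sigma .
\]
Finally, $|W|^2\le|w||W|+Y|W-w|$, so
\[
\E|W|^2\le|w|\,\E|W|+\sigma\,\E|W-w|+\big(\E(Y-\sigma)^2\big)^{1/2}(\sigma+|w|)\longrightarrow w^2,
\]
where we used Cauchy--Schwarz and $(\E|W-w|^2)^{1/2}\le\sigma+|w|$. But $\alpha<\sigma<3\alpha$ means $w^2<\alpha^2$, which contradicts \eqref{eq:moments}.

(c) The case $m=1$ is trivial. For $m\ge2$, the existence of such a matrix forces $\sigma\ge\max\{\alpha,m^{-1/2}\}$, as seen from the norm of any row. A single state with emission law $r^{m,\alpha}$ is then $(\alpha,\sigma)$-conditioned, and its gap is $-\Psi_m(\alpha)$.
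\end{proof}

The smallest singular value also gives bounds that scale with the entropy of the policy and do not involve $\smax(\Obs)$. They include a converse to the information bound of \citet{zamboniA}. Let $g(\alpha):=h(\alpha)+\eta(\alpha)$, which is at most $\log2+1/e<1.07$ and vanishes at $\alpha=1$.

\begin{theorem}[Multiplicative Bounds]\label{thm:mult}
If $\smin(\Obs)\ge\alpha$, every policy $\pi$ satisfies
\[
H(X|\pi)\ge\alpha H(S|\pi)
\qquad\text{and}\qquad
H(X|\pi)-H(X|S,\pi)\ge\alpha H(S|\pi)-g(\alpha).
\]
\end{theorem}
\begin{proof}
The case $\alpha=0$ is trivial and the case $\alpha=1$ follows by continuity, so let $0<\alpha<1$. Put $D=N/\alpha$, with $N$ from Lemma~\ref{lem:flow}. Then $q=\alpha\,pD+(1-\alpha)q'$ for some distribution $q'$, and
\[
H(q)\ge\alpha\sum_x\eta\Big(\sum_sD_{sx}p_s\Big)\ge\alpha\sum_{s,x}D_{sx}\,\eta(p_s)=\alpha H(p),
\]
where both inequalities use concavity, and the second also uses $\sum_sD_{sx}\le1$ and $\eta(0)=0$.

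For the second bound, let $U=(\Obs\Obs^\top)^{-1/2}\Obs$. Its rows are orthonormal, so its columns have norm at most one. Moreover,
\[
\sum_x|U_{sx}|\Obs_{sx}\ge(U\Obs^\top)_{ss}=\big((\Obs\Obs^\top)^{1/2}\big)_{ss}\ge\alpha .
\]
Scaling down the rows of $(|U_{sx}|)$, we obtain $B_{sx}\in[0,1]$ with $\sum_sB_{sx}^2\le1$ and $\sum_xB_{sx}\Obs_{sx}=\alpha$. Define $\rho(s|x)=\alpha B_{sx}^2+(1-\alpha)p_s$, so that $\sum_s\rho(s|x)\le1$. Writing $B=B_{SX}$, the weighted arithmetic--geometric mean inequality gives
\[
\rho(S|X)\ge B\cdot\alpha B+(1-B)\cdot(1-\alpha)p_S\ge(\alpha B)^B\big((1-\alpha)p_S\big)^{1-B},
\]
with $0^0=1$. The conditional entropy of $S$ given $X$ therefore satisfies
\[
H(S|X,\pi)\le-\E\log\rho(S|X)\le h(\alpha)+\E\,\eta(B)+(1-\alpha)H(p)\le g(\alpha)+(1-\alpha)H(p),
\]
where we used Gibbs' inequality, then $\E[B\mid S]=\alpha$, and then concavity of $\eta$. We conclude with the identity $H(X|\pi)-H(X|S,\pi)=H(S|\pi)-H(S|X,\pi)$.
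\end{proof}

\section{From Spectral Bounds to Guarantees for MOE Policies}\label{sec:policies}

We now ask how well a maximizer of the proxy explores the latent states. Fix any policy class $\Pi$ and let $H^\star=\sup_{\pi\in\Pi}H(S|\pi)$. The results below concern the quality of an approximate maximizer, and they make no claim about the cost of finding one.

\begin{corollary}[Performance of MOE]\label{cor:moe}
Let $\Obs$ be $(\alpha,\sigma)$-conditioned, and let $\hat\pi$ maximize $H(X|\pi)$ over $\Pi$ up to an error $\epsilon$. Then
\[
H(S|\hat\pi)\ge\max\big\{H^\star-\Phi(\alpha,\sigma),\ \alpha H^\star\big\}-\Psi_m(\alpha)-\epsilon .
\]
\end{corollary}
\begin{proof}
For each $\pi\in\Pi$, Theorem~\ref{thm:main} gives $H(S|\hat\pi)\ge H(X|\hat\pi)-\Psi_m(\alpha)\ge H(X|\pi)-\Psi_m(\alpha)-\epsilon$. Bound $H(X|\pi)$ from below by Theorems~\ref{thm:main} and~\ref{thm:mult}, and take the supremum over $\pi$.
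\end{proof}

The term $\Phi$ accounts for a good policy whose entropy is hidden by the sensor. The term $\Psi_m$ accounts for a poor policy whose entropy is inflated by noise. Both losses can occur in full in one environment, as we prove in Appendix~\ref{app:policy}.

\begin{proposition}[Tightness for Policies]\label{prop:policy}
Let $0<\alpha<1<\sigma$ with $\sigma\ge3\alpha$, let $\epsilon>0$, and let $\Pi$ consist of the deterministic maps from observations to actions. There is a POMDP with an $(\alpha,\sigma)$-conditioned observation matrix, with some number $m$ of observations, in which every MOE maximizer $\hat\pi$ satisfies $H(S|\hat\pi)\le H^\star-\Phi(\alpha,\sigma)-\Psi_m(\alpha)+\epsilon$.
\end{proposition}

\paragraph{Known Observation Matrix.}
\citet{zamboniA} suggest charging a fixed penalty for each observation when $\Obs$ is known. If $\alpha>0$, a suitable penalty removes the dependence on $m$. Let $\mathbf h$ be the column vector of row entropies of $\Obs$, and put $b=\Obs^\top(\Obs\Obs^\top)^{-1}\mathbf h$. Solving $\Obs b=\mathbf h$ in this way is a device from the capacity computation of \citet{muroga}.\footnote{In this setting one could also recover $p$ from an exactly known $q$. The point of the penalty is that it only adds an ordinary reward to the MOE objective.}

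\begin{corollary}[Performance of Regularized MOE]
Let $\smin(\Obs)\ge\alpha>0$, and let $\hat\pi$ maximize $H(X|\pi)-\sum_xq_xb_x$ over $\Pi$ up to an error $\epsilon$. Then $H(S|\hat\pi)\ge\alpha H^\star-g(\alpha)-\epsilon$.
\end{corollary}
\begin{proof}
We have $qb=p\,\Obs b=p\,\mathbf h=H(X|S,\pi)$. The objective is thus at most $H(S|\pi)$ by the chain rule, and at least $\alpha H(S|\pi)-g(\alpha)$ by Theorem~\ref{thm:mult}. Apply the first fact to $\hat\pi$ and the second to an arbitrary $\pi\in\Pi$.
\end{proof}

\section{Numerical Illustration}\label{sec:numbers}

Consider a sensor on $n\ge2$ states that reports the state with probability $\alpha$ and a blank symbol otherwise. Here $\Obs\Obs^\top=\alpha^2I+(1-\alpha)^2\one^\top\one$, so $\smin(\Obs)=\alpha$ and $\sigma^2:=\smax(\Obs)^2=\alpha^2+(1-\alpha)^2n$. A direct computation gives
\[
H(X|\pi)=\alpha H(S|\pi)+h(\alpha),\qquad H(X|S,\pi)=h(\alpha).
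\]
Taking $p$ uniform and $n\to\infty$ shows that the coefficient $\alpha$ is optimal in both parts of Theorem~\ref{thm:mult}. The largest gap for this sensor is $(1-\alpha)\log n-h(\alpha)$. Table~\ref{tab} compares it with the upper bounds. The classical bounds remain large as the sensor becomes reliable, whereas $\Phi$ follows the true gap. The first row is a second counterexample to \eqref{eq:old}, this time with full row rank.

\begin{table}[ht]
\centering
\begin{tabular}{lrrrrrr}
\toprule
$\alpha$ & $\sigma$ & Largest gap & $\Phi(\alpha,\sigma)$ & $2\log\sigma$ & $\log C$ & $\log\sigma$ (invalid)\\
\midrule
0.1 & 900.00 & 12.11 & 12.43 & 13.60 & 13.71 & 6.80\\
0.5 & 500.00 & 6.21 & 6.91 & 12.43 & 13.12 & 6.21\\
0.9 & 100.00 & 1.06 & 1.38 & 9.21 & 11.51 & 4.61\\
0.99 & 10.05 & 0.08 & 0.14 & 4.61 & 9.21 & 2.31\\
\bottomrule
\end{tabular}
\caption{The erasure sensor with $n=10^6$. Gaps and bounds are in nats and are evaluated from the closed forms.}
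\label{tab}
\end{table}

\section{Related Work}

\textbf{State Entropy Maximization.}~~
The closest work is \citet{zamboniA}. The MOE problem, the proposal to bound its error spectrally, and the use of an observation penalty are theirs. Their companion paper \citep{zamboniB} studies belief-based proxies for a single-trajectory objective, with bounds that depend on the policy. \citet{savas} maximize the entropy of trajectories, which is a different objective.

\textbf{POMDPs.}~~
A lower bound on $\smin(\Obs)$ is the revealing condition used for sample-efficient learning by \citet{jin} and \citet{liu}. \citet{zamboniA} contrast that condition with what entropy maximization needs. Our results show that the same parameter also controls the quality of MOE.

\textbf{Entropy Inequalities.}~~
Besides \eqref{eq:baseline}, \citet{holevo} gives an input-dependent bound, which in our setting averages the logarithms of the column sums. \citet{friedland} bounds the minimum output entropy of a channel through its leading singular values. \citet{nguyen} use the smallest singular value in sufficient conditions for a closed-form capacity. The lower half of Theorem~\ref{thm:main} is a direct application of \citet{harremoes}, and the second half of Theorem~\ref{thm:mult} adapts the test-distribution proof of Fano's inequality. To our knowledge, the bound $\Phi$, its optimality threshold and the inequalities of Theorem~\ref{thm:mult} are new.

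\textbf{Nonnegative Matrices.}~~
\citet{fls} study the largest multiple of a matrix with prescribed row and column sums that can be subtracted from a nonnegative matrix. Lemma~\ref{lem:flow} is a spectral lower bound on a quantity of this type. The idea of extracting an almost faithful component from a lower norm bound has a precedent in the work of \citet{dor} on $L_1$.

\section{Conclusions}

We determined how much entropy a sensor with singular values in $[\alpha,\sigma]$ can hide whenever $\sigma\ge3\alpha$, and how much it can add for every number of observations. These bounds give performance guarantees for MOE over any policy class.

The exact value of $G$ remains open in two regions. For $\alpha<1<\sigma<3\alpha$, it is strictly below $\Phi$, and we have located it within a factor of two and within $1/3$ of a nat. For $\sigma<\min\{1,\sqrt2\,\alpha\}$, the gap is always negative and we do not claim that our upper bound is optimal.

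\appendix
\section{Missing Proofs}

\subsection{The Inequality of Harremo\"es and Tops{\o}e}\label{app:ht}

We use Hermite interpolation, a method applied to entropy by \citet{slom}. Let $r$ be a distribution on $m\ge2$ points and let $\nu=\|r\|$. Since $\Psi_m$ is non-increasing, it suffices to show $H(r)\le\Psi_m(\nu)$. This is clear for $\nu\in\{m^{-1/2},1\}$.

Otherwise, write $r^{m,\nu}=(u,w,\dots,w)$ with $0<w<u$. Cauchy--Schwarz gives $r_x^2+(1-r_x)^2/(m-1)\le\nu^2$, and hence $r_x\le u$ for every $x$. Let $Q$ be the quadratic polynomial with $Q(w)=\eta(w)$, $Q'(w)=\eta'(w)$ and $Q(u)=\eta(u)$. For $0<t\le u$, there is $\zeta>0$ with
\[
\eta(t)-Q(t)=\frac{\eta'''(\zeta)}{6}(t-w)^2(t-u)\le0,
\]
because $\eta'''(\zeta)=\zeta^{-2}$. The inequality extends to $t=0$ by continuity. The vectors $r$ and $r^{m,\nu}$ have the same length, sum and sum of squares. Therefore $H(r)\le\sum_xQ(r_x)=Q(u)+(m-1)Q(w)=\Psi_m(\nu)$. \qed

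\subsection{Theorem~\ref{thm:opt}(a) for $\sigma<1$}\label{app:small}

Here we only need $\sigma\ge\sqrt2\,\alpha$. Let $j=\lfloor\sigma^{-2}\rfloor$ and $\rho=1-j\sigma^2$, and note that $j\sigma^2\ge1/2$. Give each of $n$ states $j$ private observations, each emitted with probability $\sigma^2$. If $\rho>0$, spread the remaining mass uniformly over $d=\lceil n\rho/\sigma^2\rceil$ observations shared by all states. Then
\[
\Obs\Obs^\top=j\sigma^4I+\frac{\rho^2}{d}\,\one^\top\one,
\]
where the last term is absent if $\rho=0$. All eigenvalues lie between $j\sigma^4\ge\sigma^2/2\ge\alpha^2$ and $j\sigma^4+\rho\sigma^2=\sigma^2$. There are at most $n/\sigma^2+1$ observations. For uniform $p$, the gap is thus at least $\log n-\log(n/\sigma^2+1)$, which tends to $2\log\sigma$. \qed

\subsection{The Lower Bounds in Theorem~\ref{thm:opt}(b)}\label{app:approx}

\paragraph{Multiplicative bound.}
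Put $\beta=1-\alpha$ and $t=(\sigma-1)/\beta>0$, so that $\Phi/2=\beta\log(1+t)$. In Lemma~\ref{lem:ladder}, take $y=(\sigma-\alpha)/2=\beta(1+t)/2$ and $a=1-\beta\xi$, where $\xi>0$ and $(1-t)/2\le\xi\le1$. Then $a<1$ and $0<\alpha\le a\le(\sigma+\alpha)/2$, so the hypotheses hold. We obtain
\[
G/\beta\ge2\xi\log\frac{1+t}{2\xi}.
\]
\begin{itemize}
\item If $t\le1/2$, take $\xi=(1-t)/2$. The right side is $(1-t)\log\frac{1+t}{1-t}\ge2t(1-t)\ge t$.
\item If $1/2\le t\le3$, take $\xi=(1+t)/(2e)\in[1/4,1]$. The right side is $(1+t)/e$.
\item If $t\ge3$, take $\xi=1$. The right side is $\log((1+t)^2/4)$.
\end{itemize}
In each case the value is at least $\log(1+t)$, so $G\ge\Phi/2$.

\paragraph{Additive bound.}
Take $a=\alpha$ and $y=(\sigma^2-\alpha^2)/(4\alpha)$. Since $\sigma<3\alpha$, we have $y<\sigma-\alpha$, and Lemma~\ref{lem:ladder} gives
\[
\Phi-G\le2(1-\alpha)\log\frac{4\alpha}{\sigma+\alpha}\le2(1-\alpha)\log\frac{4\alpha}{1+\alpha}.
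\]
The last logarithm is concave in $\alpha$. Its tangent at $3/5$ is $\log\frac32+\frac{25}{24}(\alpha-\frac35)$, which is at most $\frac{25}{24}(\alpha-\frac15)$ because $\log\frac32<\frac5{12}$. Hence $\Phi-G\le\frac{25}{12}(1-\alpha)(\alpha-\frac15)\le\frac13$. \qed

\subsection{Proof of Proposition~\ref{prop:policy}}\label{app:policy}

Write $\Phi=\Phi(\alpha,\sigma)$ and $\Psi_j=\Psi_j(\alpha)$. By Theorem~\ref{thm:opt}(a), there are an $(\alpha,\sigma)$-conditioned matrix $\Obs^0$, with $m_0$ columns, and a distribution $p^0$ whose gap exceeds $\Phi-\epsilon/2$. Take $k$ disjoint copies of this pair, and let $p^{(k)}$ be the uniform mixture of the copies of $p^0$. The gap is unchanged, and the observation entropy is $E_k=\log k+H(p^0\Obs^0)$.

Let $j$ be the least integer with $\Psi_j>E_k$. As $k\to\infty$ we have $j\to\infty$ and $\Psi_{j-1}\le E_k<\Psi_j$. By \eqref{eq:psi}, $\Psi_j-E_k\to0$ and $(1-\alpha)\log j=\log k+O(1)$. In particular, $k=o(j)$.

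Add a state $z$ with emission law $r^{j,\alpha}$ on $j$ new observations, and an initial state with one new observation. The observation matrix is block diagonal. For large $k$ the two new blocks have singular values $\alpha$ and $1$, so the matrix is $(\alpha,\sigma)$-conditioned. It has $m=km_0+j+1=(1+o(1))j$ columns, so $\Psi_m-E_k\to0$. Fix a large $k$ with $\Psi_m-E_k<\epsilon/2$.

There are two actions, which matter only in the initial state. The first leads to $z$, which is absorbing. The second leads into the $k$ copies, where the state is drawn from $p^{(k)}$ at that step and at every later step. As $T\to\infty$, the pair $(H(S|\pi),H(X|\pi))$ tends to $(0,\Psi_j)$ under the first action, and to $(H(p^{(k)}),E_k)$ under the second. Since $\Psi_j>E_k$, for large $T$ every MOE maximizer takes the first action. Its loss in state entropy tends to
\[
H(p^{(k)})>E_k+\Phi-\epsilon/2>\Phi+\Psi_m-\epsilon,
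\]
so any sufficiently large $T$ proves the claim. \qed

\end{document}
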